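# Dual quasi-Newton methods for conic least-squares without the Slater condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Malick's dual algorithm projects a point onto the intersection of a closed convex cone and an affine subspace by running a quasi-Newton method on the Lagrangian dual. Its convergence was proved under the Slater condition. We examine how far this theorem can be improved. For BFGS with any Wolfe line-search, we show that the primal iterates converge to the projection whenever the intersection is nonempty, even if the dual has no solution. With normalized constraints, $O(\varepsilon^{-2})$ iterations give relative residual $\varepsilon$ in any dimension. This order is attained, with exact line-searches, by semidefinite problems with two constraints. The convergence theorem does not extend to limited-memory BFGS. For every memory size, we construct a closed convex cone (not a semidefinite one) on which that method, with exact line-searches and scalar initial matrices, converges to a feasible point that is not the projection.

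**Key words.** conic least-squares, Lagrangian duality, BFGS, limited memory, Slater condition, lower bound

## 1. Introduction.

**1.1. To dispense with strict feasibility.** In [Mal04], Malick solves conic least-squares problems by maximizing a differentiable dual function with a quasi-Newton method. His Theorem 4.2 proves convergence of BFGS when the constraints are linearly independent and there is a strictly feasible point. The limited-memory method is then suggested for large problems.

These assumptions make the dual level sets bounded, as the classical convergence theorem of Powell requires ([Pow76], see also [GL18]). Without them the dual supremum need not be attained, even for the semidefinite cone [IJTW24]. By contrast, Dykstra's algorithm, which [Mal04] identifies with the dual gradient method, needs no constraint qualification [BD86]. It is natural to ask whether quasi-Newton methods lose this robustness, since they are recommended for general conic projections [HM12] and are used within solvers for degenerate semidefinite programs [YC21].

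We show that the answer depends on the memory.

- BFGS with a Wolfe line-search converges to the projection on every feasible problem (Theorem 3.2), with dimension-free bounds (Theorem 3.3).
- The bound on the residual is sharp up to a constant factor, already for exact line-searches and strictly feasible semidefinite problems with two constraints (Theorem 4.2).
- For every memory size, limited-memory BFGS with exact line-searches can converge to a wrong feasible point (Theorem 5.1). The cone is built for the purpose. The dual has a solution, and only the Slater condition is missing.

Section 2 proves the property of the dual function that replaces boundedness of the level sets. Section 3 applies it to BFGS. Section 4 treats the semidefinite cone and contains the lower bound. Section 5 constructs the limited-memory example.

**1.2. Basic notation.** All spaces are Euclidean, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Symmetric matrices carry the Frobenius scalar product. We write:

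- $p_K$ for the projection onto a nonempty closed convex set $K\subset\mathbb R^p$;
- $A^*$ and $\|A\|$ for the adjoint and the operator norm of a linear map $A$;
- $S_n^+$ for the cone of positive semidefinite matrices of order $n$.

**1.3. Formulation.** Given $c\in\mathbb R^p$, $b\in\mathbb R^m$ and a linear map $A:\mathbb R^p\to\mathbb R^m$, the problem is
$$\min\ \tfrac12\|x-c\|^2,\qquad Ax=b,\quad x\in K. \tag{1.1}$$
When it is feasible, we denote its solution by $x^\star$ and set $D=\|x^\star-c\|$. The Lagrangian and the dual function are
$$L(x;y)=\tfrac12\|x-c\|^2-y^\top(Ax-b),\qquad \theta(y)=\min_{x\in K}L(x;y).$$
The minimum is attained at $x(y)=p_K(c+A^*y)$. The function $\theta$ is concave and differentiable, and
$$-\nabla\theta(y)=g(y):=Ax(y)-b$$
(see [Mal04, Theorem 3.2 and Remark 4.3]). In particular,
$$\theta(y)=\tfrac12\|x(y)-c\|^2-y^\top g(y). \tag{1.2}$$

For a dual sequence $(y_k)$ we put $x_k=x(y_k)$, $g_k=g(y_k)$, and
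$$s_k=y_{k+1}-y_k,\qquad v_k=g_{k+1}-g_k,\qquad \delta_k=\theta(y_{k+1})-\theta(y_k).$$
Fix $0<\omega_1<\omega_2<1$. The Wolfe conditions are
$$\delta_k\ge-\omega_1\,g_k^\top s_k,\qquad g_{k+1}^\top s_k\ge\omega_2\,g_k^\top s_k. \tag{1.3}$$

**Algorithm 1** (dual BFGS). Start with $y_0=0$ and $B_0=I$. While $g_k\neq0$, take a step $s_k=-\alpha_kB_k^{-1}g_k$ with any $\alpha_k>0$ satisfying (1.3), and set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{v_kv_k^\top}{v_k^\top s_k}.$$

The matrices $B_k$ remain positive definite. A Wolfe step exists unless $\theta$ is unbounded along the search ray [BGLS03], in which case (1.1) is infeasible. If $g_k=0$, then $x_k=x^\star$.

Any other $y_0$ and positive definite $B_0$ reduce to this initialization. It suffices to replace $c$ by $c+A^*y_0$ and $(A,b)$ by $(B_0^{-1/2}A,B_0^{-1/2}b)$, which does not change $x^\star$.

## 2. Curvature of the dual function.

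In this section and the next, $K$ is any nonempty closed convex set.

**2.1. An identity.** The vector $\nu(y)=c+A^*y-x(y)$ is normal to $K$ at $x(y)$. Expanding the quadratic $L(\cdot\,;y)$ at $x(y)$ gives
$$L(x;y)-\theta(y)=\tfrac12\|x-x(y)\|^2+\langle\nu(y),x(y)-x\rangle, \tag{2.1}$$
and the last term is nonnegative for $x\in K$. For a feasible problem, the choice $x=x^\star$ yields
$$\tfrac12\|x(y)-x^\star\|^2\le\tfrac12D^2-\theta(y). \tag{2.2}$$

**2.2. The radial direction.** Lipschitz continuity of the gradient bounds the curvature of $\theta$ along the vector $y$ by a multiple of $\|y\|^2$. This is of no use when the iterates go to infinity. Part (iii) below gives a bound in terms of the primal point instead.

**Theorem 2.1.** *Let $y,y',z\in\mathbb R^m$. Put $s=y'-y$, $v=g(y')-g(y)$ and*
$$\beta=\theta(y)-g(y)^\top s-\theta(y').$$
*Then:*

(i) $\|x(y')-x(y)\|^2\le2\beta$;

(ii) $\|v\|^2\le\|A\|^2\,v^\top s$;

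(iii) $\big(v^\top(y'-z)\big)^2\le v^\top s\,\big(\|x(y')-c-A^*z\|^2+\beta\big)$.

*Proof.* Put $\Delta=x(y')-x(y)$ and $\pi=\langle\nu(y'),\Delta\rangle\ge0$. Since $L(x(y);y')=\theta(y)-g(y)^\top s$, identity (2.1) gives
$$\beta=\tfrac12\|\Delta\|^2+\pi.$$
This proves (i) and shows that $\pi\le\beta$.

Next, $v=A\Delta$ and $\langle\nu(y),\Delta\rangle\le0$, so
$$v^\top s=\langle\Delta,A^*s\rangle=\|\Delta\|^2+\pi-\langle\nu(y),\Delta\rangle\ge\|\Delta\|^2+\pi .$$
This proves (ii). Finally,
$$v^\top(y'-z)=\langle\Delta,\,x(y')-c-A^*z\rangle+\pi .$$
By the Cauchy–Schwarz inequality, the square of the right-hand side is at most
$$(\|\Delta\|^2+\pi)\,(\|x(y')-c-A^*z\|^2+\pi),$$
which gives (iii). ∎

## 3. BFGS without constraint qualification.

**3.1. A product inequality.** We use Powell's trace–determinant argument in the form given by Byrd and Nocedal [BN89]. We add a second potential, $(y_k-z)^\top B_k(y_k-z)$, whose growth is controlled by Theorem 2.1(iii). Set
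$$\Lambda=\frac{\exp(\|A\|^2)}{\omega_1(1-\omega_2)} .$$
For orthonormal constraints, such as those of the nearest correlation matrix problem, $\|A\|=1$.

**Lemma 3.1.** *Suppose that Algorithm 1 has made $k\ge1$ steps. Let $z\in\mathbb R^m$ and $M>0$ satisfy*
$$kM^2\ge\|z\|^2+\sum_{j<k}\Big(\|x_{j+1}-c-A^*z\|^2+\frac{\delta_j}{\omega_1}\Big). \tag{3.1}$$
*Then*
$$\prod_{j<k}\Big(\|g_j\|^2+\frac{(g_j^\top(y_j-z))^2}{M^2}\Big)\le\Lambda^k\prod_{j<k}\delta_j . \tag{3.2}$$

*Proof.* Put $\gamma_j=g_j^\top B_j^{-1}g_j$ and $u_j=y_j-z$. The update reads
$$B_{j+1}=\Big(B_j-\frac{g_jg_j^\top}{\gamma_j}\Big)+\frac{v_jv_j^\top}{v_j^\top s_j}.$$
The matrix in parentheses annihilates $s_j=u_{j+1}-u_j$. Hence
$$u_{j+1}^\top B_{j+1}u_{j+1}=u_j^\top B_ju_j-\frac{(g_j^\top u_j)^2}{\gamma_j}+\frac{(v_j^\top u_{j+1})^2}{v_j^\top s_j}.$$
Apply Theorem 2.1(iii) with $y=y_j$ and $y'=y_{j+1}$. By (1.3),
$$\beta=-g_j^\top s_j-\delta_j\le\delta_j/\omega_1. \tag{3.3}$$
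Summing over $j$, and using (3.1) and $u_k^\top B_ku_k\ge0$, we obtain
$$\sum_{j<k}\frac{(g_j^\top u_j)^2}{M^2\gamma_j}\le k. \tag{3.4}$$

Now let $\psi(B)=\operatorname{tr}B-\ln\det B-m$. This function is nonnegative and vanishes at $I$. The Wolfe conditions give $v_j^\top s_j\ge(1-\omega_2)\alpha_j\gamma_j$ and $\delta_j\ge\omega_1\alpha_j\gamma_j$. Therefore
$$\frac{\det B_{j+1}}{\det B_j}=\frac{v_j^\top s_j}{\alpha_j^2\gamma_j}\ge\frac{\omega_1(1-\omega_2)\gamma_j}{\delta_j}.$$
By Theorem 2.1(ii), the trace increases by at most $\|A\|^2-\|g_j\|^2/\gamma_j$. Thus $\psi(B_k)\ge0$ implies
$$\sum_{j<k}\Big(\frac{\|g_j\|^2}{\gamma_j}+\ln\gamma_j\Big)\le\sum_{j<k}\ln(\Lambda\delta_j). \tag{3.5}$$
Add (3.4) to (3.5), and apply the inequality $w/\gamma+\ln\gamma\ge1+\ln w$ to each term. The result is the logarithm of (3.2). ∎

**3.2. Convergence of the primal iterates.** The next theorem assumes neither the Slater condition, nor surjectivity of $A$, nor the existence of a dual solution.

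**Theorem 3.2.** *Suppose that Algorithm 1 generates an infinite sequence. If (1.1) is feasible, then $x_k\to x^\star$ and $\theta(y_k)\to\frac12D^2$. Otherwise $\theta(y_k)\to+\infty$.*

*Proof.* The sequence $\theta(y_k)$ is increasing, and by (2.2) it is bounded if (1.1) is feasible. It therefore suffices to assume $S=\sum_j\delta_j<\infty$ and to deduce feasibility and convergence.

By Theorem 2.1(i) and (3.3), we have $\sum_j\|x_{j+1}-x_j\|^2<\infty$. Hence $\|x_k\|=o(\sqrt k)$, and (3.1) holds with $z=0$ and some $M_k^2=o(k)$. By (3.2) and the arithmetic–geometric mean inequality, there is an index $j=j(k)<k$ with
$$\|g_j\|^2+\frac{(g_j^\top y_j)^2}{M_k^2}\le\frac{\Lambda S}{k}. \tag{3.6}$$
Along these indices, $g_j\to0$ and $g_j^\top y_j\to0$. By (1.2), the corresponding points $x_j$ are bounded.

Let $\bar x$ be one of their cluster points. It is feasible, and (1.2) gives
$$\sup_k\theta(y_k)\ge\tfrac12\|\bar x-c\|^2\ge\tfrac12D^2.$$
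Monotonicity and (2.2) now show that $\theta(y_k)\to\frac12D^2$ and $x_k\to x^\star$. ∎

The same lemma gives bounds that do not involve $m$ or $p$. Define
$$M(z)^2=\|z\|^2+(2D+\|A^*z\|)^2+\frac{D^2}{2\omega_1}.$$

**Theorem 3.3.** *Let (1.1) be feasible, and suppose that Algorithm 1 has made $k\ge1$ steps.*

(i) *With $\varepsilon=\sqrt{\Lambda/(2k)}$, some $j<k$ satisfies*
$$\|Ax_j-b\|\le\varepsilon D,\qquad \|x_j-c\|^2\le D^2+2\varepsilon D\,M(0).$$

(ii) *For every $z\in\mathbb R^m$,*
$$\theta(z)-\theta(y_k)\le\Lambda M(z)^2/k .$$
*In particular, $\|x_k-x^\star\|^2\le2\Lambda M(y^\star)^2/k$ whenever a dual solution $y^\star$ exists.*

*Proof.* Since $\theta(y_j)\ge\theta(0)\ge0$, inequality (2.2) gives $\|x_j-c\|\le2D$ and $\sum_{j<k}\delta_j\le\frac12D^2$. So (3.1) holds with $M=M(z)$. For $z=0$ we obtain (3.6) with $M_k=M(0)$ and with $\frac12D^2$ in place of $S$. Together with (1.2) and (2.2), this proves (i).

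For (ii), put $r_j=\theta(z)-\theta(y_j)$. We may assume $r_k>0$. Concavity gives $g_j^\top(y_j-z)\ge r_j>0$ for $j\le k$. Moreover,
$$\frac{\delta_j}{r_j^2}\le\frac1{r_{j+1}}-\frac1{r_j}.$$
Hence, by (3.2),
$$\frac1{\Lambda M(z)^2}\le\Big(\prod_{j<k}\frac{\delta_j}{r_j^2}\Big)^{1/k}\le\frac1k\sum_{j<k}\frac{\delta_j}{r_j^2}\le\frac1{kr_k}.$$
The last assertion follows from (2.2) and Theorem 3.2. ∎

**Remark 3.4.** The bound on $\|Ax_j-b\|$ alone follows from the classical inequality (3.5). It does not imply primal convergence: Section 5 exhibits a sequence $x(y_k)$ whose residuals tend to zero and whose limit is not $x^\star$. Inequality (3.4) is what excludes this behavior for BFGS. The non-asymptotic bounds of [JJM24] assume strong convexity and do not apply here.

## 4. Semidefinite least-squares.

We now take $K=S_n^+$ and write matrices in capitals.

**4.1. A rate for every feasible problem.** We use Sturm's error bound [Stu00]. If the feasible set $\mathcal F$ is nonempty, there is an integer $d\ge0$, the singularity degree, with the following property. On each bounded subset of $S_n^+$ there is a constant $\kappa$ such that
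$$\operatorname{dist}(X,\mathcal F)\le\kappa\|AX-b\|^h,\qquad h=2^{-d}.$$

**Corollary 4.1.** *On a feasible semidefinite least-squares problem of singularity degree $d$, Algorithm 1 either stops at $X^\star$ or satisfies*
$$\|X_k-X^\star\|^2=O\big(k^{-1/(2^{d+1}-1)}\big).$$

*Proof.* Let $z$ maximize $\theta(z)-\|z\|^2/(2k)$. Then $g(z)=-z/k$ and $\theta(z)\ge0$, so $\|X(z)-X^\star\|\le D$ by (2.2).

Put $r=\|g(z)\|$. The error bound gives $\|X(z)-C\|\ge D-\kappa r^h$. Using (1.2) and $t^2\ge D^2+2D(t-D)$, we get
$$0\le\tfrac12D^2-\theta(z)\le\kappa Dr^h-kr^2 .$$
Thus $r=O(k^{-1/(2-h)})$. Both $\frac12D^2-\theta(z)$ and $\|z\|^2/k=kr^2$ are then $O(k^{-h/(2-h)})$. We conclude with Theorem 3.3(ii) and (2.2). ∎

**4.2. A matching lower bound for the residual.** The stopping test in [Mal04] is a threshold on $\|AX_k-b\|$. The following example shows that Theorem 3.3(i) gives the right worst-case order for reaching it.

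**Theorem 4.2.** *Let $\omega_1\le\frac12$ and $N\ge1$. There is a strictly feasible semidefinite least-squares problem of order $N+2$, with two independent constraints, $\|A\|=1$ and $D^2\le6N+19$, with the following property. The first $N$ steps of BFGS with exact line-searches satisfy (1.3), and*
$$\|AX_k-b\|>1,\qquad \|X_k-X^\star\|^2\ge\frac{N-k}{6}\qquad(0\le k\le N).$$
*Consequently, the worst-case number of iterations of Algorithm 1 needed to reach $\|AX_k-b\|\le\varepsilon D$, over feasible semidefinite problems with $\|A\|\le1$, is $\Theta(\varepsilon^{-2})$.*

*Proof.* Take $C=\operatorname{Diag}(c_1,\dots,c_{N+2})$ and the constraints
$$\sum_{j=1}^{N+1}a_jX_{jj}=\sqrt2\,2^{-N-1},\qquad X_{N+2,N+2}=2,$$
where
$$a_j=\sqrt3\,2^{-j-1},\qquad c_j=\sqrt6\,(1-2^{-j})\qquad(1\le j\le N),$$
$$a_{N+1}=2^{-N-1},\qquad c_{N+1}=\sqrt2\,(4-2^{-N}),\qquad c_{N+2}=3 .$$
There is a positive definite diagonal feasible matrix. Since $\sum a_j^2=\frac14$, we have $\|A\|=1$. The feasible matrix $\operatorname{Diag}(0,\dots,0,\sqrt2,2)$ shows that $D^2\le6N+19$.

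We claim that the iterates are
$$y_k=\big(-2\sqrt2\,(2^k-1),\ (-1)^k-1\big),\qquad 0\le k\le N.$$
The matrix $X(y_k)$ is diagonal. Its first $N$ entries are $\sqrt6\max\{1-2^{k-j},0\}$, and its last two are $\sqrt2(4-2^{k-N})$ and $2+(-1)^k$. Summing two geometric series gives
$$g_k=\big(\sqrt2\,2^{-k},\ (-1)^k\big),\qquad s_k=\big(-2\sqrt2\,2^k,\ -2(-1)^k\big).$$
Hence
$$s_0=-2g_0,\qquad g_k^\top s_k=-6,\qquad g_{k+1}^\top s_k=0,\qquad v_{k-1}^\top s_k=0\quad(k\ge1).$$

The first search direction is thus a positive multiple of $s_0$. For $k\ge1$, the secant equation gives
$$v_{k-1}^\top B_k^{-1}g_k=s_{k-1}^\top g_k=0.$$
The dual space is a plane, so the search direction is a positive multiple of $s_k$.

The point $y_{k+1}$ maximizes $\theta$ on this line. It is the only maximizer, because the last entry of $C+A^*y$ is positive at $y_{k+1}$ and varies along the line. This proves the claim. No entry of $C+A^*y$ changes sign inside the segment $[y_k,y_{k+1}]$, so $\theta$ is quadratic there. Hence $\delta_k=-\frac12g_k^\top s_k$ and (1.3) holds.

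The residual bound follows from the formula for $g_k$. For $k<j\le N$ we have $(X_k)_{jj}\ge\sqrt6/2$, whereas the first constraint forces $X^\star_{jj}\le\sqrt6/3$. This gives the error bound. Finally, take $N=\lfloor(\varepsilon^{-2}-19)/6\rfloor$ and compare with Theorem 3.3(i). ∎

**Remark 4.3.** When $\|A\|\le1$, a unit gradient step increases $\theta$ by at least $\frac12\|g_k\|^2$. The dual gradient method therefore also reaches residual $\varepsilon D$ in $O(\varepsilon^{-2})$ iterations. By this worst-case measure, BFGS gains nothing over Dykstra's algorithm.

## 5. Limited memory.

**5.1. Convergence to a wrong point.** We consider the standard limited-memory method [Noc80, LN89].

**Algorithm 2** (dual L-BFGS with memory $\ell$). Start with $y_0=0$. At iteration $k$, choose any $\tau_k>0$ and set $H=\tau_kI$. For $j=\max\{0,k-\ell\},\dots,k-1$, apply the update
$$H\leftarrow\Big(I-\frac{s_jv_j^\top}{v_j^\top s_j}\Big)H\Big(I-\frac{v_js_j^\top}{v_j^\top s_j}\Big)+\frac{s_js_j^\top}{v_j^\top s_j}.$$
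Obtain $y_{k+1}$ by maximizing $\theta$ along $d_k=-Hg_k$.

**Theorem 5.1.** *Let $\ell\ge1$ and $m=3\ell+2$. There is a feasible problem (1.1), with $K$ a closed convex cone in $\mathbb R^{m+2}$ and $AA^*=I$, whose dual has a solution, and on which Algorithm 2 behaves as follows for every choice of $(\tau_k)$.*

(i) *Each line-search has a unique solution, which satisfies (1.3) whenever $\omega_1\le\frac12$.*

(ii) *$Ax_k-b\to0$, and $x_k$ converges to a feasible point different from $x^\star$.*

Earlier failures of BFGS-type methods concern nonconvex functions [Dai02, Mas04, Dia26] or nonsmooth ones [AO21, Xie26]. Here the objective $-\theta$ is convex, has a Lipschitz gradient and attains its minimum. Moreover, full BFGS succeeds on the same problem by Theorem 3.2.

As in [Dai02, Mas04], we prescribe the iterates first and build the problem afterwards. The last step is a convex interpolation argument of the kind used in [THG17]. We need the following form of the well-known relation between L-BFGS and conjugate gradients.

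**Lemma 5.2.** *Suppose that $g_i^\top s_j=0$ whenever $0\le j<i\le k$ and $i-j\le\ell$. Then*
$$\frac{d_k}{\tau_k}=-g_k+\sum_{j=\max\{0,k-\ell\}}^{k-1}\frac{v_j^\top g_k}{v_j^\top s_j}\,s_j .$$

*Proof.* Since $s_j^\top g_k=0$, update $j$ multiplies the vector $Hg_k$ by $I-s_jv_j^\top/(v_j^\top s_j)$. For two stored indices $j<i$, the hypothesis gives $v_i^\top s_j=0$. The formula follows by induction over the updates. ∎

**5.2. A planar path.** For $r\ge1$, set
$$Z_r=r^5,\qquad T_r=r^6,\qquad \mu_r=\sum_{i\ge r}\frac{Z_{i+1}-Z_i}{T_i}=O(1/r),$$
$$G_r=\frac{(-\mu_r,\,1)}{Z_r},\qquad Y_r=(T_r,\ Z_r+\mu_rT_r).$$
Then $G_r^\top Y_r=G_{r+1}^\top Y_r=1$. Consequently $Y_{r+1}-Y_r=\eta_rE_r$, where
$$E_r=\frac{Z_r}{\mu_r-\mu_{r+1}}\,(1,\mu_{r+1}),\qquad \eta_r=\Big(\frac{Z_{r+1}}{Z_r}-1\Big)\Big(\frac{T_{r+1}}{T_r}-1\Big).$$
We have $E_r/r^7\to(\frac15,0)$ and $30r^{-2}\le\eta_r=O(r^{-2})$. The formula
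$$G_r^\top E_i=-\frac{Z_i}{Z_r}\,\frac{\mu_r-\mu_{i+1}}{\mu_i-\mu_{i+1}}$$
shows that
$$G_r^\top E_{r-1}=0,\quad G_r^\top E_r=-1,\quad G_r^\top E_i\ge0\ \ (i<r),\quad G_r^\top E_i\le-1\ \ (i\ge r). \tag{5.1}$$
Expanding $E_r$ in the orthogonal basis $(E_{r-1},G_r)$ gives
$$E_r=\lambda_rE_{r-1}-\frac{G_r}{\|G_r\|^2},\qquad \lambda_r=\frac{E_r^\top E_{r-1}}{\|E_{r-1}\|^2}\to1 . \tag{5.2}$$

We use only the indices $r\ge N$, where $N$ is sufficiently large in terms of $\ell$. From now on, the constants in $O(\cdot)$ depend only on $\ell$. To make the first direction a steepest descent direction, we redefine
$$G_N=-\frac{E_N}{\|E_N\|^2},\qquad \eta_N=2,\qquad Y_N=Y_{N+1}-2E_N,\qquad E_{N-1}=0,\qquad \lambda_N=1 .$$
The equalities in (5.1) and the decomposition in (5.2) remain valid for $r=N$. For that index, the last inequality in (5.1) is replaced by $G_N^\top E_i\le0$. Also,
$$G_N^\top Y_N=2+O(1/N),\qquad \|G_r\|\le\rho_r:=2r^{-5}\quad(r\ge N).$$

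Put $\Phi_r=\frac12\sum_{i\ge r}\eta_i$. Then $\Phi_{N+1}=O(1/N)$ and $\Phi_N=1+\Phi_{N+1}$.

**Lemma 5.3.** *For all $r,r'\ge N$,*
$$\Phi_{r'}-\Phi_r-G_r^\top(Y_{r'}-Y_r)\ge\tfrac13|\Phi_r-\Phi_{r'}| .$$

*Proof.* If $r'<r$, the left-hand side equals
$$\sum_{i=r'}^{r-1}\eta_i\big(\tfrac12+G_r^\top E_i\big)\ge\Phi_{r'}-\Phi_r.$$
If $r'>r$, it equals $\sum_{i=r}^{r'-1}\eta_i(-\frac12-G_r^\top E_i)$. For $r>N$, this is at least $\Phi_r-\Phi_{r'}$. For $r=N$, it is at least $1-\Phi_{N+1}\ge\Phi_N/3$. ∎

**5.3. Steering the method along the path.** Write $\mathbb R^m=\mathbb R^2\times\mathbb R^{3\ell}$, and identify the plane with the first factor. We replace each $G_r$ by a block of $q=2\ell+1$ gradients.

**Lemma 5.4.** *There are vectors $h_{r,i}=(G_r,w_{r,i})$, for $r\ge N$ and $1\le i\le q$, with $\|h_{r,i}\|=O(r^{-5})$ and the following properties.*

(a) *For fixed $r$, they are mutually orthogonal, and*
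$$\sum_{i=1}^q\frac{h_{r,i}}{\|h_{r,i}\|^2}=\frac{G_r}{\|G_r\|^2}.$$

(b) *For $r>N$, $i\ge\ell+2$ and $j\le\ell$, we have $h_{r-1,i}^\top h_{r,j}=0$, with the single exception*
$$h_{r-1,q}^\top h_{r,\ell}=(1-\lambda_r)\|h_{r,\ell}\|^2 .$$

*Proof.* Call an index *outer* if it differs from $\ell+1$. We choose the outer vectors $w_{r,j}$ by induction on $r$, prescribing:

- norms equal to $3\ell\rho_r$;
- mutual scalar products equal to $-\|G_r\|^2$;
- for $r>N$, scalar products with the $\ell$ vectors $w_{r-1,i}$, $i\ge\ell+2$, equal to $-G_{r-1}^\top G_r$. For the pair $(i,j)=(q,\ell)$ we add $(1-\lambda_r)(\|G_r\|^2+9\ell^2\rho_r^2)$.

This prescribes a Gram matrix of order at most $3\ell$. After scaling it to unit diagonal, the absolute off-diagonal entries in each row sum to at most $\frac13+\frac{10}9|1-\lambda_r|<1$. The matrix is therefore positive definite and can be realized in $\mathbb R^{3\ell}$. An orthogonal transformation makes the realization agree with the $\ell$ vectors already chosen. We obtain (b) and the orthogonality of the outer $h_{r,j}$.

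For the remaining index, let
$$e=\frac{G_r}{\|G_r\|^2}-\sum_{j\ \rm outer}\frac{h_{r,j}}{\|h_{r,j}\|^2}.$$
This vector is orthogonal to every outer $h_{r,j}$, and
$$\|e\|^2=\|G_r\|^{-2}-\sum_{j\ \rm outer}\|h_{r,j}\|^{-2}\ge\tfrac12\|G_r\|^{-2}.$$
Its planar component is $\|e\|^2G_r$. So $h_{r,\ell+1}=e/\|e\|^2$ has the required form and size, and (a) holds. ∎

Enumerate the pairs $(r,i)$ by $k=(r-N)q+i-1$. We define vectors $g_k$, which will turn out to be the gradients, and directions $\bar d_k$:
$$g_k=h_{r,i},\qquad \bar d_k=-\sum_{j\le i}\frac{h_{r,j}}{\|h_{r,j}\|^2}+\begin{cases}E_{r-1},&i<\ell,\\ \lambda_rE_{r-1},&i\ge\ell.\end{cases}$$
By (5.2) and (a), we have $\bar d_k=E_r$ when $i=q$. For $j$ and $k$ in the same block,
$$g_k^\top\bar d_j=0\quad(j<k),\qquad g_k^\top\bar d_j=-1\quad(j\ge k). \tag{5.3}$$

**Lemma 5.5.** *We have $g_k^\top\bar d_j=0$ whenever $0<k-j\le\ell$. If Algorithm 2 has met the gradients $g_0,\dots,g_k$ through steps $s_j=t_j\bar d_j$ with $t_j>0$, then*
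$$d_k=\tau_k\|g_k\|^2\,\bar d_k .$$

*Proof.* By (5.3), we need only consider $k=(r,i)$ and $j=(r-1,i')$. Then $i\le\ell$ and $i'\ge q+i-\ell\ge\ell+2$, so
$$\bar d_j=E_{r-1}+\sum_{i''>i'}\frac{h_{r-1,i''}}{\|h_{r-1,i''}\|^2}.$$
If $i<\ell$, every term is orthogonal to $g_k$ by (5.1) and (b). If $i=\ell$, then $i'=q$ and the sum is empty. This proves the first assertion.

It follows that $v_j^\top s_j=t_j$ and that Lemma 5.2 applies. By (a) and (b), the vector $g_k$ is orthogonal to $g_j$ for $k-\ell<j<k$. Omitting terms with negative indices, we get
$$d_k/\tau_k=-g_k+\|g_k\|^2\bar d_{k-1}-(g_{k-\ell}^\top g_k)\,\bar d_{k-\ell}.$$
The last term vanishes unless $i=\ell$ and $r>N$. In that case it equals $-(1-\lambda_r)\|g_k\|^2E_{r-1}$. In both cases the right-hand side is $\|g_k\|^2\bar d_k$. ∎

**5.4. The cone.** For $k=(r,i)$, set $t_k=r^{-9}$ if $i<q$, and $t_k=\eta_r$ if $i=q$. Define
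$$u_0=Y_N,\qquad u_{k+1}=u_k+t_k\bar d_k,\qquad F_k=\tfrac12\sum_{j\ge k}t_j,\qquad a_k=g_k^\top u_k .$$
Since $\|\bar d_k\|=O(r^7)$, the steps with $i<q$ have total length $O(1/N)$. For $k$ in block $r$, we therefore have
$$u_k=Y_r+O(1/N),\qquad F_k=\Phi_r+O(r^{-8}),\qquad a_k=G_r^\top Y_r+O(r^{-5}). \tag{5.4}$$
We add one index $*$, which will give the solution:
$$u_*=g_*=0,\qquad a_*=0,\qquad F_*=-\tfrac12.$$
For $j,k\in\mathbb N\cup\{*\}$, put
$$\zeta_k=(g_k,F_k,a_k),\qquad \Gamma_{jk}=F_k-F_j-g_j^\top(u_k-u_j).$$

**Lemma 5.6.** *The points $\zeta_k$ are bounded, and there is $c_0>0$ such that, for all $j\neq k$,*
$$\Gamma_{jk}>0,\qquad \Gamma_{jk}\ge\|g_j-g_k\|^2,\qquad \Gamma_{jk}\ge c_0\|\zeta_j-\zeta_k\|^2 .$$

*Proof.* Boundedness follows from (5.4). We consider three cases.

Suppose that $j$ and $k$ lie in the same block $r$. Then (5.3) gives $\Gamma_{jk}=\frac12|j-k|\,r^{-9}$, whereas $\|\zeta_j-\zeta_k\|^2=O(r^{-10})$.

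Suppose that they lie in different blocks $r,r'$. Put $\bar r=\min\{r,r'\}$ and $\Delta=|\Phi_r-\Phi_{r'}|$, so that $\bar r^{-2}\le\Delta\le2$. Lemma 5.3 and (5.4) give
$$\Gamma_{jk}\ge\Delta/3-O(\bar r^{-5})\ge\Delta/4 .$$
On the other hand, $\|g_j-g_k\|=O(\bar r^{-5})$ and $|F_j-F_k|=O(\Delta)$. If $\bar r>N$, then $|a_j-a_k|=O(\bar r^{-5})$. If $\bar r=N$, then $|a_j-a_k|=O(1)$ and $\Delta\ge1$. Thus $\|\zeta_j-\zeta_k\|^2=O(\Delta)$.

Finally, for $k\in\mathbb N$,
$$\Gamma_{*k}=F_k+\tfrac12\ge\tfrac12,\qquad \Gamma_{k*}=a_k-F_k-\tfrac12=\tfrac12+O(1/N).$$
In all three cases the inequalities hold once $N$ is large. ∎

*Proof of Theorem 5.1.* For a large $R$, define $x_k=(g_k,\xi_k,\chi_k)\in\mathbb R^{m+2}$ by
$$\xi_k=1+\frac{2F_k-a_k}{R^2},\qquad \chi_k=\big(R^2+2F_k-\|g_k\|^2-\xi_k^2\big)^{1/2}>0 .$$
Put $z_k=(u_k,R^2,0)$ and $\nu_k=z_k-x_k$. By construction,
$$\langle z_k,x_k\rangle=\|x_k\|^2=R^2+2F_k. \tag{5.5}$$
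It follows that
$$\langle z_k,x_j\rangle=R^2+2F_j+g_j^\top(u_k-u_j),\qquad \langle x_k,x_j\rangle=R^2+F_j+F_k-\tfrac12\|x_j-x_k\|^2,$$
and hence
$$\langle\nu_k,x_j\rangle=\tfrac12\|x_j-x_k\|^2-\Gamma_{jk}.$$
On a fixed ball containing all the $\zeta_k$, the map $\zeta\mapsto(\xi,\chi)$ has Lipschitz constant $O(1/R)$. Choose $R$ so that the square of this constant is at most $c_0/2$. Lemma 5.6 then gives
$$\langle\nu_k,x_k\rangle=0,\qquad \langle\nu_k,x_j\rangle<0\quad(j\ne k). \tag{5.6}$$

Define the closed convex cone
$$K=\{x:\ \langle\nu_k,x\rangle\le0\ \text{ for all }k\in\mathbb N\cup\{*\}\}.$$
By (5.6) and Moreau's decomposition, $x_k=p_K(z_k)$. Let $A$ extract the first $m$ coordinates, and take $b=0$ and $c=z_0$. For $y_k=u_k-u_0$ we have $c+A^*y_k=z_k$. Therefore, by (1.2) and (5.5),
$$x(y_k)=x_k,\qquad g(y_k)=g_k,\qquad \theta(y_k)=\tfrac12(\|c\|^2-R^2)-F_k .$$
Since $g_*=0$, the point $y_*$ solves the dual and $x^\star=x_*$.

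The steps $s_k=t_k\bar d_k$ satisfy
$$g_{k+1}^\top s_k=0,\qquad \delta_k=t_k/2=-\tfrac12g_k^\top s_k .$$
So $y_{k+1}$ maximizes $\theta$ on its line, and (1.3) holds for $\omega_1\le\frac12$.

We check that this maximizer is unique. Fix $k\ge1$. By (5.4), the vectors $\nu_j/\|\nu_j\|$ tend to the first coordinate vector as $j\to\infty$. The first coordinate of $x_k$ is negative. Together with (5.6), this shows that $K$ coincides near $x_k$ with the half-space $\{\langle\nu_k,\cdot\rangle\le0\}$.

Suppose that $y'=y_k+ts_{k-1}$ also maximizes $\theta$ on the line. Then $L(x_k;y')=\theta(y_k)=\theta(y')$, so $x(y')=x_k$ by (2.1). Hence $\nu_k+tA^*s_{k-1}$ is a multiple of $\nu_k$. Both vectors have last coordinate $-\chi_k\neq0$, so $t=0$.

By Lemma 5.5 and induction, Algorithm 2 generates exactly the sequence $(y_k)$. This proves (i).

Finally, $\zeta_k\to(0,0,1)$. So $x_k$ converges to a point $x_\infty\in K$ with $Ax_\infty=0$. By (5.5),
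$$\|x_\infty\|^2=R^2,\qquad \|x^\star\|^2=R^2-1,$$
which proves (ii). ∎

**Remark 5.7.** The Slater condition fails in this example, because the first coordinate is nonpositive on $K$ and vanishes on the feasible set. The residual stopping test is passed at every positive tolerance, so it does not reveal the error. We do not know whether the same failure can occur for $K=S_n^+$.

## References

[AO21] A. Asl and M. L. Overton. Analysis of limited-memory BFGS on a class of nonsmooth convex functions. *IMA J. Numer. Anal.*, 41:1–27, 2021.

[BD86] J. P. Boyle and R. L. Dykstra. A method for finding projections onto the intersection of convex sets in Hilbert spaces. In *Advances in Order Restricted Statistical Inference*, pages 28–47. Springer, 1986.

[BGLS03] J. F. Bonnans, J. C. Gilbert, C. Lemaréchal, and C. Sagastizábal. *Numerical Optimization*. Springer, 2003.

[BN89] R. H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.*, 26:727–739, 1989.

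[Dai02] Y.-H. Dai. Convergence properties of the BFGS algorithm. *SIAM J. Optim.*, 13:693–701, 2002.

[Dia26] R. Diao. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[GL18] J. Guo and A. S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM J. Optim.*, 28:1301–1311, 2018.

[HM12] D. Henrion and J. Malick. Projection methods in conic optimization. In *Handbook on Semidefinite, Conic and Polynomial Optimization*. Springer, 2012.

[IJTW24] H. Im, W. L. Jung, D. Torregrosa-Belén, and H. Wolkowicz. Projection, degeneracy, and singularity degree for spectrahedra. arXiv:2407.06408, 2024.

[JJM24] Q. Jin, R. Jiang, and A. Mokhtari. Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search. In *Advances in Neural Information Processing Systems*, 2024.

[LN89] D. C. Liu and J. Nocedal. On the limited memory BFGS method for large scale optimization. *Math. Program.*, 45:503–528, 1989.

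[Mal04] J. Malick. A dual approach to semidefinite least-squares problems. *SIAM J. Matrix Anal. Appl.*, 26:272–284, 2004.

[Mas04] W. F. Mascarenhas. The BFGS method with exact line searches fails for non-convex objective functions. *Math. Program.*, 99:49–61, 2004.

[Noc80] J. Nocedal. Updating quasi-Newton matrices with limited storage. *Math. Comp.*, 35:773–782, 1980.

[Pow76] M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings 9, pages 53–72, 1976.

[Stu00] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.

[THG17] A. B. Taylor, J. M. Hendrickx, and F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 27:1283–1313, 2017.

[Xie26] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.

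[YC21] H. Yang and L. Carlone. Certifiably optimal outlier-robust geometric perception: semidefinite relaxations and scalable global optimization. arXiv:2109.03349, 2021.
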